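\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\toD}{\xrightarrow{\mathrm{D}}}
\newcommand{\toP}{\xrightarrow{\mathrm{P}}}

\title{Asymptotic Normality of Particle Importance Sampling\\
Using a Single Induction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The parameter of a state-space model can be updated during a sequential Monte
Carlo (SMC) run if the particles are reweighted towards each new value. Gao, Li
and Chen (2025) showed that the resulting estimators are consistent and
asymptotically normal, building on the general limit theory of SMC. That theory
first proves a law of large numbers and then uses it to verify the conditions of
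a central limit theorem for triangular arrays or martingales. This paper gives a
short proof from first principles. A vanishing perturbation is added to the test
function, so that consistency and asymptotic normality become one statement, and
this statement passes from one time to the next by the limit
$(1+z/N)^N\to e^z$. No truncation, Lindeberg condition or earlier limit theorem
for particles is needed. The proof applies whenever the asymptotic variance is
finite.
\end{abstract}

\section{INTRODUCTION}

A state-space model describes observations $y_t$ through a hidden Markov chain
$x_t$,
\[
x_0\sim f_\theta(\cdot),\qquad x_t|x_{t-1}\sim f_\theta(\cdot|x_{t-1}),\qquad
y_t|x_t\sim g_\theta(\cdot|x_t).
\]
Gradient methods for estimating $\theta$ usually rest on Fisher's identity,
\begin{equation}\label{fisher}
\nabla\log p_\theta(y_{0:t})=\int\nabla\log p_\theta(x_{0:t},y_{0:t})\,
p_\theta(x_{0:t}|y_{0:t})\,dx_{0:t},
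\end{equation}
with the integral replaced by an average over $N$ weighted particles. The
semi-online algorithm of \citet{gao} changes $\theta$ after each observation and
corrects the particles by an importance weight. Their main theorem is a central
limit theorem (CLT) for the weighted averages, with an explicit variance,
together with consistency of the conditional score estimator. Its proof has two
lemmas on the correction step, quotes \citet{chopin} for the other steps, and
solves four coupled variance recursions.

\citet{gao} also remark that the correction can be absorbed into the ordinary
weights. This reduces their theorem to a general CLT for SMC, which then carries
the difficulty. The proofs of that CLT known to us have two layers.
\citet{chopin} and \citet{douc} follow the particles through each operation of
the algorithm, using a law of large numbers (LLN) for the particles to check the
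conditions of a triangular-array CLT; see \citet{rohrbach} for the care needed
over the LLN. The proof of \citet{kunsch} is the closest to ours. It treats a
generation of particles as a conditionally independent sample and splits the
error into a new and an inherited part. The new part is handled by a conditional
CLT and a previously proved consistency theorem, and characteristic functions
join the two parts. Martingale proofs are given by \citet{delmoral} and
\citet{chan}. The latter, for a fixed parameter, assume only that the asymptotic
variance is finite, and again use a separate LLN and a Lindeberg-type condition.

This paper replaces both layers by one computation. The induction is run on the
test function $\sqrt N h+b_N$, where $h$ is centred and $b_N$ is any sequence
converging in $L^1$. The case $h=0$ is an LLN and the case $b_N=0$ is the CLT.
When the conditional characteristic function is expanded, the remainder is again
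a sequence converging in $L^1$, so the induction hypothesis itself disposes of
it. There are three consequences. First, no LLN has to be proved beforehand, and
no CLT has to be quoted. Second, unbounded weights and test functions need no
extra argument. Third, the variance is obtained in closed form by integrating
out coordinates.

Conditioning on the previous generation is borrowed from the works above,
Lemma~\ref{step} is the usual Feynman--Kac transition \citep{delmoral}, and the
expansion is the textbook one for independent variables. The contribution is the
induction statement, Lemma~\ref{key}, and its proof. The only results quoted in
the proof are Fubini's theorem, dominated convergence, Slutsky's lemma, the
continuous mapping theorem and L\'evy's continuity theorem.

\paragraph{Notations}
The observations are fixed, all likelihoods that occur are positive and finite,
and limits are taken as $N\to\infty$. Densities on the state space $\mathcal X$
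are with respect to a $\sigma$-finite measure $dx$. Write
$\pi_\theta^k(x_{0:k})\triangleq p_\theta(x_{0:k}|y_{0:k})$. For a density
$\rho$, write $\rho(f)$ for the mean of $f$, $\rho(x_{0:k})$ for a marginal
density and $\rho(f|x_{0:k})$ for a conditional mean. Absolute continuity is
denoted by $\ll$. A ratio with zero denominator is set to $0$, and
$\mathcal N(c,0)$ is the point mass at $c$.

\subsection{Semi-online SMC with Retargeting}

We use the setting of Theorem 1 of \citet{gao}: their Algorithm 3, with
multinomial resampling at every step, no renewal, and a given parameter
trajectory $\theta_0,\theta_1,\dots$. As in their proof, the trajectory is
treated as a fixed sequence (see Appendix~\ref{conditioning}). The steps at time
$k$ are as follows.
\begin{description}
\item[Propagation:] If $k=0$, draw $x_0^{(1)},\dots,x_0^{(N)}$ independently
from $q_0$. Otherwise extend each resampled path independently, by a draw from
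$q_k(\cdot|x_{0:k-1})$, to obtain $x_{0:k}^{(1)},\dots,x_{0:k}^{(N)}$.
\item[Weighting:] Give each path the weight
$w_k=f_{\theta_k}(x_k|x_{k-1})g_{\theta_k}(y_k|x_k)/q_k(x_k|x_{0:k-1})$, with no
conditioning on the past when $k=0$.
\item[Retargeting:] Replace $w_k$ by
$\widetilde w_k=w_k\,p_{\theta_{k+1}}(x_{0:k},y_{0:k})/p_{\theta_k}(x_{0:k},y_{0:k})$.
\item[Resampling:] Draw $N$ paths independently from the current ones, with
probabilities proportional to $\widetilde w_k$.
\end{description}
Define
\[
S_k(h)\triangleq\frac1N\sum_{j=1}^N h(x_{0:k}^{(j)}),\qquad
\eta_0\triangleq q_0,\qquad
\eta_k(x_{0:k})\triangleq\pi_{\theta_k}^{k-1}(x_{0:k-1})\,q_k(x_k|x_{0:k-1}).
\]
Throughout we assume the usual support condition of importance sampling,
\begin{equation}\label{support}
\pi_{\theta_{k+1}}^k\ll\pi_{\theta_k}^k\ll\eta_k .
\end{equation}
Bayes' formula then gives, $\eta_k$-almost everywhere,
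\begin{equation}\label{weights}
w_k\propto\pi_{\theta_k}^k/\eta_k,\qquad
\widetilde w_k\propto\pi_{\theta_{k+1}}^k/\eta_k .
\end{equation}
With $s_k\triangleq\nabla\log p_\theta(x_{0:k},y_{0:k})|_{\theta=\theta_t}$, the
conditional score at time $t\ge1$ is estimated by
\begin{equation}\label{score}
\widehat\nabla\log p_{\theta_t}(y_t|y_{0:t-1})\triangleq
\frac{S_t(w_ts_t)}{S_t(w_t)}
-\frac{S_{t-1}(\widetilde w_{t-1}s_{t-1})}{S_{t-1}(\widetilde w_{t-1})}.
\end{equation}
The second term may also be computed after resampling, as $S_t(s_{t-1})$.

\section{ASYMPTOTIC PROPERTY}

For a probability density $\rho\ll\eta_t$ on $\mathcal X^{t+1}$ and
$f\in L^1(\rho)$, let
\begin{equation}\label{variance}
V_t(\rho,f)\triangleq\sum_{k=0}^t\int\frac{\rho(x_{0:k})^2}{\eta_k(x_{0:k})}
\bigl\{\rho(f|x_{0:k})-\rho(f)\bigr\}^2\,dx_{0:k}.
\end{equation}
Then $V_t(f)\triangleq V_t(\pi_{\theta_t}^t,f)$ is, term by term, the variance
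of \citet{gao}.

\begin{theorem}\label{main}
If $f\in L^1(\pi_{\theta_t}^t)$ and $V_t(f)<\infty$, then
\[
\sqrt N\left(\frac{\sum_{j=1}^Nw_t(x_{0:t}^{(j)})f(x_{0:t}^{(j)})}
{\sum_{j=1}^Nw_t(x_{0:t}^{(j)})}-\pi_{\theta_t}^t(f)\right)
\toD\mathcal N\bigl(0,V_t(f)\bigr).
\]
Moreover, if \eqref{fisher} holds at $\theta_t$ for the times $t-1$ and $t$,
with absolutely convergent integrals, then
\[
\widehat\nabla\log p_{\theta_t}(y_t|y_{0:t-1})\toP
\nabla\log p_\theta(y_t|y_{0:t-1})|_{\theta=\theta_t}.
\]
\end{theorem}

The conditions on $f$ say only that the centring and the limit law exist, so no
case of the original theorem is lost. Appendix~\ref{assumptions} compares them
with the original assumptions. Appendix~\ref{four} derives the longer statement
in the supplement of \citet{gao}, which covers all four steps of the algorithm.

\section{PROOF OF THEOREM 1}

For $k\ge1$ and a real or complex $h\in L^1(\eta_k)$, define a function $Lh$ of
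$x_{0:k-1}$ by
\begin{equation}\label{L}
\eta_{k-1}\,Lh=\int\eta_k\,h\,dx_k,\qquad\text{that is,}\qquad
Lh=\frac{\pi_{\theta_k}^{k-1}}{\eta_{k-1}}\int q_k\,h\,dx_k .
\end{equation}
This is possible by \eqref{support}. For real $h$, put
\[
\sigma_0^2(h)\triangleq\eta_0(h^2),\qquad
\sigma_k^2(h)\triangleq\eta_k(h^2)+\sigma_{k-1}^2(Lh).
\]
Let $\mathcal F_k$ be the history of the algorithm just before the resampling at
time $k$, with $\mathcal F_{-1}$ trivial. If all the weights
$\widetilde w_{k-1}$ vanish, that is, if $S_{k-1}(L1)=0$, we let the paths at
time $k$ be independent draws from $\eta_k$. We shall see that
$S_{k-1}(L1)\toP1$, so any other convention gives the same limits.

\begin{lemma}\label{step}
The map $L:L^1(\eta_k)\to L^1(\eta_{k-1})$ is linear and continuous, and
$\eta_{k-1}(Lh)=\eta_k(h)$. Given $\mathcal F_{k-1}$, the paths at time $k$ are
independent with a common law $m_k$, where $m_0=\eta_0$ and, for $k\ge1$,
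\begin{equation}\label{ratio}
m_k(h)=\frac{S_{k-1}(Lh)}{S_{k-1}(L1)}\qquad\text{if }S_{k-1}(L1)>0.
\end{equation}
\end{lemma}

\begin{lemma}\label{key}
Let $h,b,b_N\in L^1(\eta_k)$ be real nonrandom functions such that
$\eta_k(h)=0$, $\sigma_k^2(h)<\infty$ and $b_N\to b$ in $L^1(\eta_k)$. Then
\[
S_k\bigl(\sqrt N\,h+b_N\bigr)\toD\mathcal N\bigl(\eta_k(b),\sigma_k^2(h)\bigr).
\]
\end{lemma}

These lemmas yield the following result, which contains Theorem~\ref{main}.

\begin{theorem}\label{general}
Let $\rho\ll\eta_t$ be a probability density, $w\propto\rho/\eta_t$ and
$f\in L^1(\rho)$. Then $\widehat\rho(f)\triangleq S_t(wf)/S_t(w)\toP\rho(f)$. If
$V_t(\rho,f)<\infty$, then also
$\sqrt N\{\widehat\rho(f)-\rho(f)\}\toD\mathcal N(0,V_t(\rho,f))$.
\end{theorem}

\begin{proof}[Proof of Lemma~\ref{step}]
Integrating \eqref{L} gives $\eta_{k-1}(Lh)=\eta_k(h)$ and
$\eta_{k-1}(|Lh|)\le\eta_k(|h|)$. Each new path independently chooses a parent
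with probability proportional to $\pi_{\theta_k}^{k-1}/\eta_{k-1}$, by
\eqref{weights}, and extends it by $q_k$. This is \eqref{ratio}. The choice of
versions of the functions is immaterial: if $\eta_k(A)=0$, then $L1_A=0$
$\eta_{k-1}$-almost everywhere, so by \eqref{ratio} and induction the paths
almost surely avoid $A$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{key}]
We use induction on $k$. Put $T_N=S_k(\sqrt Nh+b_N)$ and define $r_N$ by
\[
\exp\Bigl\{\ii\Bigl(\frac h{\sqrt N}+\frac{b_N}N\Bigr)\Bigr\}
=1+\frac{\ii\sqrt N\,h+r_N}{N}.
\]
Conditional independence gives
\begin{equation}\label{cf}
\E\bigl(e^{\ii T_N}\big|\mathcal F_{k-1}\bigr)=\Bigl(1+\frac{z_N}N\Bigr)^N,
\qquad z_N\triangleq m_k\bigl(\ii\sqrt N\,h+r_N\bigr).
\end{equation}
Replacing $b_N$ by $b$ changes $r_N$ by at most $|b_N-b|$ and turns it into
\[
N\bigl(e^{\ii h/\sqrt N}-1-\ii h/\sqrt N\bigr)
+e^{\ii h/\sqrt N}\,N\bigl(e^{\ii b/N}-1\bigr).
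\]
This function is bounded in modulus by $h^2/2+|b|$ and tends pointwise to
$r\triangleq\ii b-h^2/2$. Hence $r_N\to r$ in $L^1(\eta_k)$.

We claim that
\begin{equation}\label{z}
z_N\toD\ii Z+\eta_k(r),\qquad\text{where }
Z\sim\mathcal N\bigl(0,\sigma_k^2(h)-\eta_k(h^2)\bigr).
\end{equation}
For $k=0$ this holds because $z_N=\eta_0(r_N)$ and $Z=0$. For $k\ge1$,
Lemma~\ref{step} shows that $Lh$ is centred, that $Lr_N\to Lr$ in
$L^1(\eta_{k-1})$, and that
\[
z_N=\frac{\ii\,S_{k-1}(\sqrt N\,Lh)+S_{k-1}(Lr_N)}{S_{k-1}(L1)}
\]
whenever the denominator is positive. Each of the three averages is covered by
the induction hypothesis, the second through its real and imaginary parts:
\[
S_{k-1}(\sqrt N\,Lh)\toD Z,\qquad S_{k-1}(Lr_N)\toP\eta_k(r),\qquad
S_{k-1}(L1)\toP1 .
\]
Slutsky's lemma now gives \eqref{z}.

Since $(1+z/N)^N\to e^z$ uniformly on compact subsets of $\mathbb C$ and $(z_N)$
is tight, the conditional expectation in \eqref{cf} converges in distribution to
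$e^{\ii Z+\eta_k(r)}$. Its modulus is at most $1$, so its mean converges too:
\[
\E e^{\ii T_N}\to e^{\eta_k(r)}\,\E e^{\ii Z}
=\exp\bigl\{\ii\eta_k(b)-\sigma_k^2(h)/2\bigr\}.
\]
Apply this to $(uh,ub_N)$ for each $u\in\mathbb R$ and use L\'evy's continuity
theorem.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{general}]
We may take $w=\rho/\eta_t$. Lemma~\ref{key} with $h=0$ gives $S_t(w)\toP1$ and
$S_t(wf)\toP\rho(f)$, which proves consistency. Now let $h=w\{f-\rho(f)\}$, so
that $\eta_t(h)=0$. Each application of $L$ integrates out one coordinate, hence
\[
\eta_k\,L^{t-k}h=\int\rho\,\{f-\rho(f)\}\,dx_{k+1:t}
=\rho(x_{0:k})\bigl\{\rho(f|x_{0:k})-\rho(f)\bigr\}.
\]
Therefore $\sigma_t^2(h)=\sum_{k=0}^t\eta_k\{(L^{t-k}h)^2\}=V_t(\rho,f)$. As
$\sqrt N\{\widehat\rho(f)-\rho(f)\}=S_t(\sqrt Nh)/S_t(w)$ whenever $S_t(w)>0$,
the CLT follows from Lemma~\ref{key} with $b_N=0$ and Slutsky's lemma.
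\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
By \eqref{weights}, the CLT is Theorem~\ref{general} with
$\rho=\pi_{\theta_t}^t$. The same theorem, applied to each coordinate, shows
that the two terms of \eqref{score} tend in probability to
$\pi_{\theta_t}^t(s_t)$ and $\pi_{\theta_t}^{t-1}(s_{t-1})$. The alternative
second term has the same limit, because
$\eta_t(s_{t-1})=\pi_{\theta_t}^{t-1}(s_{t-1})$. By \eqref{fisher}, the
difference of the two limits is the conditional score.
\end{proof}

\section{CONCLUSIONS}

Test functions of the form $\sqrt Nh+b_N$ keep that form under the exponential
expansion and under the operator $L$. This is why a single induction proves both
consistency and asymptotic normality. Retargeting enters only through the
densities $\eta_k$, and a constant parameter trajectory gives the CLT for the
ordinary particle filter as a special case.

\paragraph{LIMITATIONS}
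The identity \eqref{cf} relies on multinomial resampling, and the argument gives
no rate of convergence. Like the original theorem, the result concerns a fixed
time, a fixed parameter trajectory and no renewal. We do not claim a CLT for a
trajectory computed from the same particles.

\appendix
\section*{Supplementary Materials}

The proof above is complete without these appendices. They only match its
statement to that of \citet{gao}.

\section{THE FOUR STEPS OF THE ALGORITHM}\label{four}

Theorem~\ref{general} gives the CLT after propagation, weighting, retargeting and
resampling. The respective variances, assumed finite, are
\[
\widetilde V_t(f)=V_t(\eta_t,f),\quad V_t(f)=V_t(\pi_{\theta_t}^t,f),\quad
\bar V_t(f)=V_t(\pi_{\theta_{t+1}}^t,f),\quad
\widehat V_t(f)=V_{t+1}(\eta_{t+1},f).
\]
In the last case $f$ is regarded as a function of $x_{0:t+1}$ that ignores
$x_{t+1}$. Write $\bar a_t=\pi_{\theta_{t+1}}^t/\pi_{\theta_t}^t$. The identity
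$V_t(\rho,f)=\sigma_t^2\bigl((\rho/\eta_t)\{f-\rho(f)\}\bigr)$, the definition
of $\sigma_t^2$ and the law of total variance give
$\widetilde V_0(f)=\Var_{q_0}(f)$ and
\begin{align*}
\widetilde V_t(f)&=\widehat V_{t-1}(\E_{q_t}f)
 +\pi_{\theta_t}^{t-1}(\Var_{q_t}f),&
V_t(f)&=\widetilde V_t\bigl((\pi_{\theta_t}^t/\eta_t)
 \{f-\pi_{\theta_t}^t(f)\}\bigr),\\
\bar V_t(f)&=V_t\bigl(\bar a_t\{f-\pi_{\theta_{t+1}}^t(f)\}\bigr),&
\widehat V_t(f)&=\bar V_t(f)+\Var_{\pi_{\theta_{t+1}}^t}(f).
\end{align*}
These are the recursions in Theorem 2 of \citet{gao}, except that the third is
printed there without centring $f$. The centring is needed: for $f\equiv1$ the
estimator has no error, whereas $V_t(\bar a_t)>0$ unless the two targets
coincide.

\section{MORE ON THE ASSUMPTIONS}\label{assumptions}

Assumption A of \citet{gao} bounds the ratios of the target densities at
different parameter values, and their proofs use the bounds as constants. It
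implies the first relation in \eqref{support}. The second relation is implicit
in the use of $q_k$ as a proposal. Their Assumption B places the test function
in a recursively defined class $A_t\subset L^2(\pi_{\theta_t}^t)$. With
$v_k=\pi_{\theta_t}^k/(q_k\pi_{\theta_t}^{k-1})$ for $k\ge1$, membership
$F\in A_k$ implies that $\E_{q_k}(v_kF)\in A_{k-1}$ and that
$\E_{q_k}\{(v_kF)^2\}$ is $\pi_{\theta_t}^{k-1}$-integrable. The class $A_0$ is
closed under multiplication by bounded functions. The initial weighted average
$\widehat\pi_0$ is assumed consistent on $L^1(\pi_{\theta_0}^0)$ and
asymptotically normal on $A_0$. We take its asymptotic variance to be $V_0$, as
the case $t=0$ of their theorem requires. It is printed as $\Var_{q_0}$, which
equals $V_0$ when the initial weights are constant.

\paragraph{Finiteness of the variance}
Suppose these assumptions hold for the centred function
$F_t=f-\pi_{\theta_t}^t(f)$, and put $F_{k-1}=\E_{q_k}(v_kF_k)\in A_{k-1}$. For
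$h=\pi_{\theta_t}^tF_t/\eta_t$, \eqref{L} gives
$\eta_kL^{t-k}h=\pi_{\theta_t}^kF_k$. For $k\ge1$ the $k$th term of $V_t(f)$ is
therefore
\[
\int\frac{\pi_{\theta_t}^{k-1}}{\pi_{\theta_k}^{k-1}}\,
\E_{q_k}\{(v_kF_k)^2\}\,\pi_{\theta_t}^{k-1}\,dx_{0:k-1}<\infty .
\]
The term $k=0$ is $V_0(\psi)$ with
$\psi=(\pi_{\theta_t}^0/\pi_{\theta_0}^0)F_0\in A_0$, so it is finite as well.

\paragraph{Dependent initial particles}
The algorithm starts from independent draws, but the limits of $\widehat\pi_0$
assumed above suffice for any initial particles whose marginal laws are
$\ll q_0$. Start the induction at $k=1$. With $v_0=\pi_{\theta_0}^0/q_0$, time
$0$ enters only through
$m_1(\varphi)=\widehat\pi_0(L\varphi/v_0)/\widehat\pi_0(L1/v_0)$. The step thus
needs two facts. One is the CLT for $L^th/v_0=\psi$, which is assumed. The other
is that $\widehat\pi_0(b_N-b)\toP0$ when $b_N\to b$ in $L^1(\pi_{\theta_0}^0)$.
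To see this, choose within any subsequence a further one $(N_n)$ with
$\sum_n\|b_{N_n}-b\|_1<\infty$, and put $D_J=\sum_{n\ge J}|b_{N_n}-b|$. For
$n\ge J$,
\[
|\widehat\pi_0(b_{N_n}-b)|\le\widehat\pi_0(D_J)\toP\pi_{\theta_0}^0(D_J),
\]
and the limit tends to $0$ as $J\to\infty$.

\section{MORE ON THE PARAMETER TRAJECTORY}\label{conditioning}

The original theorem is stated conditionally on $\theta_1,\dots,\theta_t$, and
its proof treats these values as constants. We have done the same. The statement
would be false if it referred to the conditional law given parameters computed
from the particles, as the following example shows.

\paragraph{Example}
Let $\mathcal X=\{-1,1\}$ and $f_\theta(x_0)=(1+\theta x_0)/2$ for
$|\theta|<1$. Let the transitions and proposals be uniform, and let the
observation density depend on neither the state nor $\theta$. From $\theta_0=0$,
a gradient step of size $1/2$ gives $\theta_1=(2N)^{-1}\sum_jx_0^{(j)}$. For
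even $N$ the event $\theta_1=0$ has positive probability. On this event exactly
half of the particles equal $1$ and all weights are equal, so the resampled
values are independent uniform signs. For $t=1$ and $f(x_{0:1})=x_0$, the
conditional limit law is thus $\mathcal N(0,1)$, whereas \eqref{variance} gives
$V_1(f)=2$. Conditioning has removed the sampling error of time $0$.

\end{document}
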